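\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\F}{\mathcal{F}}

\title{An Elementary Proof of the Multi-Task Rademacher Bound\\ of Li, Georgiopoulos and Anagnostopoulos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Rademacher complexity bound of Li, Georgiopoulos and Anagnostopoulos for kernel-based multi-task classification. The proof consists of a count of pairings and a Cauchy--Schwarz estimate for the maximum of independent variables. It yields the stated constant for every norm parameter and every number of tasks $T\neq 2$. For $T=2$ the stated bound is shown to be false, and a corrected bound is given. The argument also extends to multiple kernel learning.
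\end{abstract}

\section{Introduction}

In Multi-Task Learning, $T$ related predictors are trained together. Their generalization error is commonly controlled through the Empirical Rademacher Complexity (ERC) of their joint Hypothesis Space (HS) \cite{Maurer2006}. Li, Georgiopoulos and Anagnostopoulos \cite{Li2013} studied the HS
\begin{equation}
\F_s \triangleq \big\{ \bs{x}\mapsto [\langle \bs{w}_1,\phi(\bs{x})\rangle,\dots,\langle \bs{w}_T,\phi(\bs{x})\rangle]' :\ \|\bs{w}_t\|^2\le \lambda_t^2R,\ \bs{\lambda}\succeq\bs{0},\ \|\bs{\lambda}\|_s\le 1\big\},
\end{equation}
where $s\ge1$ and $\phi$ is the feature mapping of a kernel $k$. Write $a^*\triangleq a/(a-1)$, with $1^*=\infty$ and $\infty^*=1$. Their main result \cite[Theorem 3]{Li2013} states that, with $N$ samples per task and $k(\bs{x},\bs{x})\le1$,
\begin{equation}
\hat R(\F_s)\le \frac{2}{T\sqrt N}\sqrt{\tau R\,T^{2/s^*}},\qquad \tau\triangleq\big(\max\{s,(2\ln T)^*\}\big)^*.
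\label{eq:main}
\end{equation}
Thus $\tau=\min\{s^*,2\ln T\}$ for $T\ge2$, and $\tau=s^*$ for $T=1$.

The original proof has two parts. For $s^*\le2\ln T$, it imports a Khintchine--Kahane inequality from \cite{Kwapien1992}. For $s^*>2\ln T$, which includes the important case $s=1$, it uses a norm comparison in the wrong direction (see Section~\ref{sec:original}). Other standard arguments give larger constants, and we know of no earlier valid proof of \eqref{eq:main} throughout this second range.

In this paper we prove \eqref{eq:main} for all $s\ge1$ and all $T\ne2$, quoting only the inequalities of Cauchy--Schwarz, H\"older and Jensen. The first range needs only a count of pairings, which even improves the constant. The second needs one further observation: at most one task can be the winner among two independent copies of the experiment. The case $T=2$ has to be excluded, because \eqref{eq:main} is false for $T=2$ and $s=1$.

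We then apply the same count to Multiple Kernel Learning (MKL) and compare the argument with earlier work. All proofs are given in the Appendix.

\section{Fixed Feature Mapping}

Fix samples $\bs{x}_t^i$, $t=1,\dots,T$, $i=1,\dots,N$, and a mapping $\phi$ into a real Hilbert space with $\|\phi(\bs{x})\|^2=k(\bs{x},\bs{x})\le1$. Let the $\sigma_t^i$ be independent uniform signs.

\subsection{Theoretical Results}

The ERC of an HS $\F$ is
\[
\hat R(\F)\triangleq \frac{2}{TN}\,E\sup_{\bs{f}\in\F}\sum_{t=1}^T\sum_{i=1}^N\sigma_t^i f_t(\bs{x}_t^i).
\]
We express it through $T$ independent variables and their expected power mean:
\[
X_t\triangleq\frac1{\sqrt N}\Big\|\sum_{i=1}^N\sigma_t^i\phi(\bs{x}_t^i)\Big\|,\qquad
A_s\triangleq E\Big\{\Big(\frac1T\sum_{t=1}^T X_t^{s^*}\Big)^{1/s^*}\Big\},
\]
where $A_1\triangleq E\max_tX_t$. As usual, $(2n-1)!!\triangleq1\cdot3\cdots(2n-1)$.

\begin{lemma}\label{lem:moments}
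For all $s\ge1$ and all integers $n\ge1$,
\begin{equation}
\hat R(\F_s)=\frac{2\sqrt R}{T\sqrt N}\,T^{1/s^*}A_s
\qquad\text{and}\qquad
EX_t^{2n}\le(2n-1)!!\le n^n .
\label{eq:reduction}
\end{equation}
\end{lemma}

Hence \eqref{eq:main} says exactly that $A_s^2\le\tau$. The next lemma exploits the independence of the tasks' signs.

\begin{lemma}\label{lem:max}
If $V_1,\dots,V_T$ are independent and $EV_t^2\le v$ for all $t$, then
\[
E\max_tV_t\le\sqrt{C_T\,v},\qquad C_T\triangleq\tfrac47(T+0.84).
\]
\end{lemma}

Taking $n$ near $s^*/2$, and then near $\ln T$, gives the main theorem.

\begin{theorem}\label{thm:main}
For all $s\ge1$:
\begin{enumerate}
\item[(a)] $A_s^2\le\lceil s^*/2\rceil\le s^*$ for every $T\ge1$;
\item[(b)] $A_s^2\le2\ln T$ for every $T\ge3$.
\end{enumerate}
Consequently, \eqref{eq:main} holds whenever $T\ne2$.
\end{theorem}

For two tasks the statement has to be changed.

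\begin{proposition}\label{prop:two}
Let $T=2$. There is a sample for which \eqref{eq:main} fails at $s=1$. For every sample,
\[
A_s\le1+\tfrac14(2^{1/s}-1)^2\le\tfrac54 .
\]
In particular, \eqref{eq:main} holds for $s\ge8/7$, and it holds for all $s$ if $\tau$ is replaced by $25/16$.
\end{proposition}

\subsection{Analysis}\label{sec:analysis}

Three comments show how little room the constant leaves.

\begin{itemize}
\item No argument that uses only the individual distributions of the $X_t$ can prove Theorem~\ref{thm:main}(b). Take $T=4$ and $N=3$, and give the four tasks the scalar features $(1,\pm1,\pm1)$. If all tasks shared one sign vector, each $X_t$ would keep its distribution, but $\max_tX_t$ would always equal $\sqrt3>\sqrt{2\ln4}$. Thus a step that uses independence, such as Lemma~\ref{lem:max}, is unavoidable.

\item The factor $2$ in $2\ln T$ is optimal. If all features equal one unit vector, then as $N\to\infty$ the quantity $A_1$ tends to $E\max_t|g_t|$, where the $g_t$ are independent standard Gaussians. This is asymptotic to $\sqrt{2\ln T}$; see, e.g., \cite{Chang2026}.

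\item For $T=2$, we do not determine which $s\in(1,8/7)$ satisfy \eqref{eq:main} for all samples, and we do not claim that $5/4$ is optimal.
\end{itemize}

\section{Learning the Feature Mapping}

Let $\phi_1,\dots,\phi_M$ be feature mappings with $\|\phi_m(\bs{x})\|\le1$, and let $r\ge1$. The HS $\F_{s,r}$ of \cite{Li2013} is the union of the spaces $\F_s$ over all $\phi=(\sqrt{\theta_1}\phi_1,\dots,\sqrt{\theta_M}\phi_M)$ with $\bs\theta\succeq\bs0$ and $\|\bs\theta\|_r\le1$.

\subsection{Theoretical Results}

The proof of Theorem~\ref{thm:main}(a) carries over and gives \cite[Theorem 6]{Li2013}, with the factor $s^*$ lowered to $\lceil s^*/2\rceil$.

\begin{theorem}\label{thm:mkl}
For all $T,M\ge1$ and $s,r\ge1$,
\[
\hat R(\F_{s,r})\le\frac2{T\sqrt N}\sqrt{\lceil s^*/2\rceil\,R\,T^{2/s^*}M^{\max\{1/r^*,\,2/s^*\}}}.
\]
\end{theorem}

We also obtain the logarithmic bound in the second line of \cite[Corollary 1]{Li2013}. For $M=1$ that bound is \eqref{eq:main}, so only $M\ge2$ remains.

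\begin{corollary}\label{cor:mkl}
If $M\ge2$ and $r^*\ge\ln MT$, then, with $\tilde\tau\triangleq\min\{s^*,2\ln MT\}$,
\[
\hat R(\F_{s,r})\le\frac2{T\sqrt N}\sqrt{\tilde\tau R\,T^{2/s^*}M^{2/\tilde\tau}}.
\]
\end{corollary}

\subsection{Analysis}

\begin{itemize}
\item At $s=1$ we have $M^{2/\tilde\tau}\le e$. Corollary~\ref{cor:mkl} therefore gives the rate $O(\sqrt{\ln MT}/T)$, with the constant stated in \cite{Li2013}.
\item Neither result needs Lemma~\ref{lem:max}, and neither has an exception at $T=2$.
\item We make no claim about the first line of \cite[Corollary 1]{Li2013}, which concerns $r^*\le\ln T$.
\end{itemize}

\section{Discussion}

\subsection{Relation to the original proof}\label{sec:original}

The identity in \eqref{eq:reduction} is Lemma 2 of \cite{Li2013}. It is derived there by expanding $\bs{w}_t$ in the samples and optimizing over the coefficients; here it is read off from duality. The original proof then bounds the moment of real order $s^*$ by means of \cite[Propositions 3.3.1 and 3.4.1]{Kwapien1992}. Rounding $s^*$ up to an even integer removes the need for those results.

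For $s^*>2\ln T$, the original proof asserts that $\hat R(\F_s)\le T^{1/s'-1/s}\hat R(\F_{s'})$ whenever $s'\ge s$. Its justification places the unit $\ell_s$ ball inside the $\ell_{s'}$ ball of radius $T^{1/s'-1/s}$. For $s'>s$ and $T\ge2$, this fails at $\bs\lambda=(1,0,\dots,0)$. In fact $A_s\ge A_{s'}$ by the monotonicity of power means, so the opposite inequality holds. Lemma~\ref{lem:max} replaces this step. These remarks, and our numbering, refer to the arXiv version of \cite{Li2013}.

\subsection{Other related works}

The count in Lemma~\ref{lem:moments} is the classical proof of Khintchine's inequality for even moments. Cortes, Mohri and Rostamizadeh \cite{Cortes2010} used such an expansion for kernel matrices, together with a moment of logarithmic order, and we borrow both ideas. Their method bounds $A_1$ by $\sqrt{(23/22)\,e\lceil\ln T\rceil}$. Concentration arguments give $\sqrt2\,(2+\sqrt{\ln T})$ \cite{Maurer2012} and, for $T\ge4$, $1+4\sqrt{\ln T}$ \cite{Maurer2014}. For scalar features, the standard exponential-moment bound is $\sqrt{2\ln 2T}$; see \cite{Chang2026}. All of these allow dependence among the $X_t$, and all exceed $\sqrt{2\ln T}$.

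Bounding an expected maximum by Cauchy--Schwarz goes back to Gumbel \cite{Gumbel1954} and to Hartley and David \cite{Hartley1954}, who treated i.i.d.\ variables. The closest result to Lemma~\ref{lem:max} is due to Viakhirev, Borodin and Mkrtchian \cite[Theorem 3]{Viakhirev2026}. For independent \emph{centered} variables, they prove the sharp bound
\[
\big(E\max_tV_t\big)^2\le\frac{T-1}{2T}\sum_tEV_t^2
\]
by reducing to two-point distributions. Our variables are not centered, and we do not use their result. We use instead the two-copy inequality \eqref{eq:copy} of the Appendix, which we have not seen elsewhere.

\section{Conclusions}

The bound \eqref{eq:main} follows, with its exact constant and for every $T\ne2$, from an even-moment count and one elementary inequality for independent maxima. For $T=2$ it is false as stated, and it becomes true with $\tau$ replaced by $25/16$. The moment count also gives the general MKL bound of \cite{Li2013} and its refinement for $r^*\ge\ln MT$.

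\section{Appendix}

\subsection{Preliminaries}

We need one estimate for double factorials.

\begin{lemma}\label{lem:factorial}
Let $D\ge2$ be an integer, and let $n$ be the integer nearest to $\ln D$. Then
\[
0.669\,D\,(2n-1)!!\le(2\ln D)^n .
\]
\end{lemma}

\begin{proof}
For $D=2,3,4$ we have $n=1$ and $2\ln D>0.69D$. For $D\ge5$ we have $n\ge2$. Since $3e^{-3/2}>0.669$, it suffices to put $\rho=2\ln D$ in
\[
\rho^n\ge3e^{(\rho-3)/2}(2n-1)!!\qquad(n\ge2,\ \ 2n-1\le\rho\le2n+1).
\]
We prove this by induction, starting from the equality at $(n,\rho)=(1,3)$. Put $a=2n-1$. Convexity of $1/x$ gives $\ln(\rho/a)\ge2(\rho-a)/(\rho+a)\ge(\rho-a)/(2n)$. Hence $\rho^n\ge e^{(\rho-a)/2}\,a\cdot a^{n-1}$, and the case $(n-1,a)$ completes the step.
\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}

\begin{proof}
Fix the signs. The supremum of $\langle\bs{w}_t,\sum_i\sigma_t^i\phi(\bs{x}_t^i)\rangle$ over $\|\bs{w}_t\|\le\lambda_t\sqrt R$ is $\lambda_t\sqrt{RN}X_t$. The supremum of $\sum_t\lambda_tX_t$ over $\bs\lambda$ is $\|(X_t)_t\|_{s^*}$. Taking expectations gives the identity.

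Next, expand $N^nX_t^{2n}=\big(\sum_{i,j}\sigma_t^i\sigma_t^jk(\bs{x}_t^i,\bs{x}_t^j)\big)^n$. Each term is a product of $2n$ signs, with a coefficient of absolute value at most $1$. Its expectation vanishes unless the $2n$ positions can be split into pairs carrying equal indices. There are $(2n-1)!!$ pairings, and $N^n$ choices of indices for each, so $EX_t^{2n}\le(2n-1)!!$. Finally, the numbers $1,3,\dots,2n-1$ have mean $n$, so their product is at most $n^n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}

\begin{proof}
Say that $t$ \emph{wins} in a vector if it is the first index of a largest coordinate. Let $\bs V=(V_1,\dots,V_T)$ and
\[
h_t\triangleq P(t\text{ wins in }\bs V\mid V_t),\qquad p_t\triangleq Eh_t,\qquad b_t\triangleq Eh_t^2 .
\]
Then $\sum_tp_t=1$ and $p_t^2\le b_t\le p_t$. By Cauchy--Schwarz,
\begin{equation}
E\max_tV_t=\sum_tE\{V_th_t\}\le\sqrt v\,\sum_t\sqrt{b_t}.
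\label{eq:cs}
\end{equation}

Let $\bs W$ be an independent copy of $\bs V$. Let $B_t$ be the event that $t$ wins in $\bs V$, and still wins when every $V_j$ with $j\ne t$ is replaced by $W_j$. Define $\tilde B_t$ by exchanging $\bs V$ and $\bs W$. Conditioning on $V_t$ shows that $P(B_t)=b_t$, and likewise $P(\tilde B_t)=b_t$. On $B_t\cap\tilde B_t$, the index $t$ wins in both $\bs V$ and $\bs W$, so $P(B_t\cap\tilde B_t)\le p_t^2$. On $B_t\cup\tilde B_t$, it wins in the coordinatewise maximum of $\bs V$ and $\bs W$, so these unions are disjoint for different $t$. Therefore
\begin{equation}
\sum_t(2b_t-p_t^2)\le1 .
\label{eq:copy}
\end{equation}

For $0\le p\le1$ and $p^2\le b\le p$, we have
\begin{equation}
7b\le(1+0.84p)\big(3(2b-p^2)+p\big).
\label{eq:scalar}
\end{equation}
Indeed, the right side minus the left is affine in $b$. At $b=p$ it equals $p^2(2.88-2.52p)\ge0$. At $b=p^2$ it equals $p(1-3.16p+2.52p^2)\ge p(1-1.58p)^2\ge0$.

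Now \eqref{eq:scalar}, Cauchy--Schwarz and \eqref{eq:copy} give
\[
7\Big(\sum_t\sqrt{b_t}\Big)^2\le\sum_t(1+0.84p_t)\cdot\sum_t\big(3(2b_t-p_t^2)+p_t\big)\le4(T+0.84).
\]
Substituting in \eqref{eq:cs} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) We may assume that $s^*<\infty$. Let $n=\lceil s^*/2\rceil$, so that $n\le s^*\le2n$. Monotonicity of power means, Jensen's inequality and Lemma~\ref{lem:moments} give
\[
A_s^{2n}\le\frac1T\sum_tEX_t^{2n}\le n^n .
\]

(b) Let $n$ be the integer nearest to $\ln T$. A power mean is at most the maximum. By Jensen's inequality, and by Lemma~\ref{lem:max} with $V_t=X_t^n$ and $v=(2n-1)!!$,
\[
A_s^{2n}\le\big(E\max_tX_t^n\big)^2\le C_T\,(2n-1)!!\le(2\ln T)^n .
\]
For $T\ge5$, the last step is Lemma~\ref{lem:factorial}, since $C_T/T\le C_5/5<0.668$. For $T=3,4$ we have $n=1$, and it reads $C_3<2.195<2\ln3$ and $C_4<2.77<2\ln4$.

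Thus $A_s^2\le\tau$ for $T\ne2$, which is \eqref{eq:main} by \eqref{eq:reduction}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}

\begin{proof}
Take $N=2$ and the linear kernel on the unit disc of $\mathbb R^2$. Give the first task the samples $\bs e_1,\bs e_2$ and the second the samples $\bs e_1,\bs e_1$. Then $X_1=1$, while $X_2$ is $0$ or $\sqrt2$ with equal probability. Hence $A_1=(1+\sqrt2)/2>1.2>\sqrt{2\ln2}$, and \eqref{eq:main} fails.

For the upper bound, put $c=2^{1/s}-1$. For $x\ge y\ge0$, the triangle inequality applied to $(x,y)=y(1,1)+(x-y)(1,0)$ gives
\[
2^{-1/s^*}\|(x,y)\|_{s^*}\le\tfrac12(x+y)+\tfrac c2|x-y|.
\]
By symmetry, this holds for all $x,y\ge0$. Let $\mu_t=EX_t\in[0,1]$ and $d=\sqrt{2-2\mu_1\mu_2}$. Independence gives $E(X_1-X_2)^2\le d^2$. Also $\mu_1+\mu_2\le1+\mu_1\mu_2=2-d^2/2$. Therefore
\[
A_s\le1-\frac{d^2}4+\frac{cd}2\le1+\frac{c^2}4 .
\]
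For $s\ge8/7$ this is less than $1.175<\sqrt{2\ln2}$. Together with Theorem~\ref{thm:main}(a), this gives \eqref{eq:main} for such $s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mkl}}

\begin{proof}
Define $X_{t,m}$ as $X_t$, with $\phi_m$ in place of $\phi$, and let $Z_t\triangleq\|(X_{t,m}^2)_m\|_{r^*}^{1/2}$. For every admissible $\bs\theta$, H\"older's inequality gives $X_t^2=\sum_m\theta_mX_{t,m}^2\le Z_t^2$. As in Lemma~\ref{lem:moments}, it follows that
\[
\hat R(\F_{s,r})\le\frac{2\sqrt R}{T\sqrt N}\,T^{1/s^*}A,\qquad A\triangleq T^{-1/s^*}E\|(Z_t)_t\|_{s^*}.
\]
Since $\|\bs y\|_{r^*}^n\le M^{\max\{n/r^*-1,\,0\}}\|\bs y\|_n^n$ on $\mathbb R^M$, Lemma~\ref{lem:moments} also gives
\begin{equation}
EZ_t^{2n}\le(2n-1)!!\,M^{\max\{n/r^*,\,1\}}
\label{eq:mklmoment}
\end{equation}
for every integer $n\ge1$. We may assume that $s^*<\infty$. With $n=\lceil s^*/2\rceil$, we have $A^{2n}\le\frac1T\sum_tEZ_t^{2n}$, and so $A^2\le nM^{\max\{1/r^*,\,1/n\}}$. The theorem follows because $1/n\le2/s^*$.
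\end{proof}

\subsection{Proof of Corollary \ref{cor:mkl}}

\begin{proof}
Put $L=\ln MT$. If $s^*\le2L$, then $1/r^*\le2/s^*$, and Theorem~\ref{thm:mkl} gives the result. Otherwise, let $n$ be the integer nearest to $L$, so that $n/L\ge2/3$. By \eqref{eq:mklmoment} and Lemma~\ref{lem:factorial} with $D=MT$,
\[
A^{2n}\le\sum_tEZ_t^{2n}\le T(2n-1)!!\,M^{\max\{n/L,\,1\}}\le\frac{(2L)^nM^{n/L}}{0.669\,M^{\min\{n/L,\,1\}}}.
\]
The denominator is at least $0.669\cdot2^{2/3}>1$. Hence $A^2\le2L\,M^{1/L}=\tilde\tau M^{2/\tilde\tau}$.
\end{proof}

\end{document}
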